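# Contingency Planning in Uncapacitated Networks with Independent Failures: A Constant-Factor Approximation for Placing Identical Reserves

Claude

*Autonomous unpublished manuscript*

Reserve resources protect a supply network against the loss of lines and generators. Choosing their sites is a two-stage stochastic integer program, for which general covering methods lose a logarithmic factor. This paper removes that loss when lines are undirected, capacities are ample, a reliable reserve can be installed in any area at a common cost, and components fail independently of each other and of the outage costs. For installation cost plus expected outage cost, we give a randomized $(2+\epsilon)$-approximation on every such network. Its running time is polynomial in the input length, $1/\epsilon$, and the ratio of the largest total outage cost to the smallest mean outage cost of an area, however rare the failures are. The approximation ratio is $3+\epsilon$ for the mean-upper semideviation. For CVaR at level $\alpha$ it is $O(1+\log(1/\alpha))$, in time that is also polynomial in $1/\alpha$. Under a hard budget we obtain bicriteria guarantees. The results extend to mixtures of $r$ independent-failure regimes, with ratios linear in $r$. The proofs turn a correlation inequality from percolation theory into a rounding theorem that holds for every area separately. We also show that the problem is APX-hard and that the ratio must grow with $r$.

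*Key words*: Contingency planning, risk-averse optimization, stochastic integer programming, network reliability, approximation algorithms

## 1. Introduction

This paper studies where to install reserve resources so that the areas of a network remain supplied when tie-lines and generators fail. The sites are chosen first. Failures then split the network into islands, and an island with neither a working generator nor a reserve loses its demand. The planner solves

$$\min_{S\subseteq V}\quad \varphi(S):=c\,|S|+\rho\big(\mathcal Q(S,\omega)\big), \tag{1}$$

where $V$ is the set of areas, $c$ is the cost of a reserve, $\mathcal Q(S,\omega)$ is the outage cost in scenario $\omega$, and $\rho$ is a coherent risk measure (Artzner et al. 1999). A budget constraint $|S|\le B$ may be added.

Moazeni and Collado (2021) formulate a capacitated version of this problem and solve it by an inexact proximal bundle method with scenario clustering. Their convergence theory concerns a convex first stage, and the integer allocation is handled heuristically. The method also works on an explicit list of scenarios, which must grow as disruptions become rarer. Two questions therefore remain. Can an integer allocation of guaranteed quality be computed efficiently? Must the effort grow with the rarity of the disruptions?

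Some structure is necessary. With finite line capacities, a single scenario already makes the problem hard to approximate within a logarithmic factor (Andreev et al. 2009). Arbitrary dependence among failures has the same effect (Section 6). We therefore consider networks in which connectivity, rather than capacity, limits the supply, and in which the dependence is controlled.

This setting has a long history in location theory; see Nel and Colbourn (1990). Hassin et al. (2017) give exact algorithms when lines fail in a fixed order. For independent failures on general directed networks, Hassin et al. (2020) show that the best ratio for maximizing the expected *served* demand is $1-1/e$. That problem is also influence maximization in the independent cascade model (Kempe et al. 2003), and Khanna and Lucier (2014) improve the ratio by a small constant on undirected graphs.

A guarantee on the served demand says little about a network designed to lose a tiny fraction of its load. For the *unserved* demand, the greedy method comes within an additive error $t$ of the best plan with $k$ reserves by installing $O(k\log(\text{total demand}/t))$ reserves (Goyal et al. 2010). This factor is unbounded as the network becomes more reliable. Sampling methods for two-stage programs have a related drawback, since their running time is polynomial in the ratio of second-stage to first-stage costs (Shmoys and Swamy 2006). In contrast, the deterministic problem of placing equal-cost sources to meet connectivity requirements in an undirected graph is solvable exactly (Arata et al. 2002). To our knowledge, no ratio independent of the network and of its data was known for (1) on general undirected networks.

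We obtain such a ratio. The starting point is an inequality of van den Berg et al. (2006) for percolation clusters, in a form used by Kozma and Nitzan (2024) in their work on critical percolation. We show that it yields a lower bound on the size of every allocation. We then match this bound by local search on an auxiliary quantity, the expected number of unsupplied islands. The resulting trade-off has the form of the filtering bound of Lin and Vitter (1992) for metric location problems, although no metric is available here.

Our contributions are listed below. All assume undirected lines, ample capacities, reliable reserves of a common cost that can be placed in any area, and outage costs independent of the failures. Running times are polynomial in the input length, in $1/\epsilon$, and in the ratio $D$ of the largest total outage cost to the smallest mean outage cost of an area.

- Under independent failures, for each $K>1$, every fractional allocation can be replaced by an integer one that is at most $K/(K-1)$ times as large and multiplies the outage probability of *each* area by at most $K$ (Theorem 3.1). This trade-off is sharp.
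- Under independent failures, problem (1) has a $(2+\epsilon)$-approximation for the expectation and a $(3+\epsilon)$-approximation for the mean-upper semideviation (Theorem 5.2). Failure probabilities affect the running time only through their encoding length.
- For $\mathrm{CVaR}_\alpha$ the ratio is $O(1+\log(1/\alpha))$, in time that is also polynomial in $1/\alpha$. If an optimal plan has an outage with probability $O(\alpha)$, a constant ratio is attained in time polynomial in $\log(1/\alpha)$.
- These results extend to failures that are independent within each of $r$ regimes, such as weather states. The ratio for the expectation becomes $r+1+\epsilon$. A ratio below $(1-\gamma)\ln r$ is NP-hard for every $\gamma>0$, and the case $r=1$ is APX-hard (Proposition 6.1).
- Under a hard budget $B$ and independent failures, the expected outage cost can be approximated within $O(1/\epsilon)$ using $(1+\epsilon)B$ reserves, and within $O(B)$ using at most $B$ (Corollary 5.3).

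We do not obtain a constant ratio under a strictly enforced budget. Our results also do not cover the finite capacities in the experiments of Moazeni and Collado (2021).

Section 2 describes the model and the tools. Section 3 proves the rounding theorem, and Section 4 makes it algorithmic. Section 5 treats risk aversion and budgets. Section 6 gives the hardness results, and Section 7 concludes.

## 2. The Model and Coherent Risk Measures

### 2.1. The Model

Let $V=\{1,\dots,n\}$, and let an additional node $0$ represent the existing supply. The network is an undirected multigraph on $V\cup\{0\}$ with edge set $E$. An edge between two areas is a tie-line, and an edge between $0$ and $i$ is a generator in area $i$. A scenario $\omega$ specifies the working edges and the cost $\xi_i(\omega)\ge0$ of losing the demand of each area $i$. We make the following assumptions.

[A] Working lines, working generators, and reserves have capacity at least the total demand. Reserves do not fail, and one can be installed in any area at cost $c>0$.

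[B] There are $r$ regimes with probabilities $\lambda_1,\dots,\lambda_r>0$. In regime $j$, each edge $e$ fails independently with a given probability $p_{je}\in[0,1]$. The case $r=1$ is that of independent failures.

[C] The vector $\xi$ is independent of the regime and the edge states. It takes finitely many rational values and can be sampled in polynomial time. Its means $d_i:=\mathbb E[\xi_i]>0$ and a bound $\Delta\ge\sum_i\xi_i$ are known.

The coordinates of $\xi$ may be dependent. We set $d_{\min}:=\min_i d_i$ and $D:=\Delta/d_{\min}$. For a vector $x$ and a set $X$, we write $x(X):=\sum_{i\in X}x_i$.

The *cluster* $C_i=C_i(\omega)$ is the set of nodes joined to $i$ by working edges, including $i$ itself. A *plan* is a set $S\subseteq V$, which we identify with its indicator vector. By [A], area $i$ is served exactly when $C_i$ meets $S\cup\{0\}$. The second-stage optimal value is therefore the value at $x=S$ of the convex function

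$$\mathcal Q(x,\omega):=\sum_{i\in V}\xi_i(\omega)\,\mathbf 1\{0\notin C_i\}\,[1-x(C_i)]_+ . \tag{2}$$

We usually omit $\omega$. By [C],

$$\mathbb E[\mathcal Q(x)]=\sum_{i\in V}d_i\,\ell_i(x),\qquad \ell_i(x):=\mathbb E\big[\mathbf 1\{0\notin C_i\}\,[1-x(C_i)]_+\big]. \tag{3}$$

For a plan $S$, the number $\ell_i(S)$ is the outage probability of area $i$. Let $A_S$ be the event that some area is not served by $S$.

All data are rational. Every edge configuration of positive probability has probability at least some $\pi_0>0$, computable from the data, with $\log(1/\pi_0)$ polynomial in the input length. Thus $\mathbb E[\mathcal Q(S)]$ is either zero or at least $L_0:=\pi_0d_{\min}$.

### 2.2. Coherent Risk Measures

**Definition 2.1** *A risk measure $\rho$ is $\kappa$-bounded if it is law invariant and coherent (convex, monotone, translation equivariant, and positively homogeneous) on the bounded random variables of an atomless probability space, and*

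$$\mathbb E[Z]\le\rho(Z)\le\kappa\,\mathbb E[Z]\qquad\text{for all }Z\ge0 .$$

We assume that $\rho$ is $\kappa$-bounded for a known $\kappa$, and that it can be evaluated in polynomial time on an explicitly listed distribution. The expectation has $\kappa=1$. The mean-upper semideviation $\mathbb E[Z]+\alpha\mathbb E[Z-\mathbb E Z]_+$, with $\alpha\in[0,1]$, has $\kappa=1+\alpha$. The measure $\mathrm{CVaR}_\alpha$, which averages the upper $\alpha$-tail, has $\kappa=1/\alpha$.

Subadditivity and monotonicity give $\rho(Z)\le\rho(Z')+\rho(|Z-Z'|)$. Coupling nonnegative $Z$ and $Z'$ through their quantiles therefore yields

$$|\rho(Z)-\rho(Z')|\le\kappa\int_0^\infty\big|P(Z>t)-P(Z'>t)\big|\,dt. \tag{6}$$

Our guarantees depend on $\kappa$ only through

$$\zeta(S):=\frac{\kappa\,\mathbb E[\mathcal Q(S)]}{\rho(\mathcal Q(S))}\in[1,\kappa],$$

where $\zeta(S):=1$ if $\mathcal Q(S)=0$ almost surely. For $\mathrm{CVaR}_\alpha$,

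$$\zeta(S)\le\max\{1,\ P(A_S)/\alpha\}. \tag{7}$$

Indeed, $\mathrm{CVaR}_\beta(\mathcal Q(S))=\mathbb E[\mathcal Q(S)]/\beta$ for $\beta=\max\{\alpha,P(A_S)\}$, and $\mathrm{CVaR}_\alpha\ge\mathrm{CVaR}_\beta$.

### 2.3. Two Results on Random Networks

The first result follows from Theorem 1.3 of van den Berg et al. (2006).

**Theorem 2.1 (Conditional Association)** *Let the edges of a finite graph fail independently. Let $i$ be a node and $Y$ a set of other nodes such that the event $I=\{C_i\cap Y=\emptyset\}$ has positive probability. If $f$ and $\psi$ are nondecreasing functions of the set $C_i$, then*

$$\mathbb E[f\psi\mid I]\ge\mathbb E[f\mid I]\;\mathbb E[\psi\mid I].$$

The second result is due to Karger (1999).

**Theorem 2.2 (Network Unreliability)** *Let the edges of an undirected graph fail independently with given probabilities. With probability at least $1-\delta$, the probability that the graph becomes disconnected can be estimated with relative error $\sigma$, in time polynomial in the input length, $1/\sigma$, and $\log(1/\delta)$.*

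Our algorithms are randomized in the same sense. Each guarantee holds with probability at least $1-\delta$, and running times are also polynomial in $\log(1/\delta)$. Each algorithm uses polynomially many estimates, so by a union bound we may analyze it on the event that all of them are accurate. Loops are cut off at the bounds proved below.

## 3. Rounding Fractional Allocations

**Theorem 3.1** *Suppose [A] and [B] hold. For every $x\in\mathbb R^n_+$ and $K>1$, there is a plan $T$ such that*

$$|T|\le\frac{rK}{K-1}\,x(V)\qquad\text{and}\qquad \ell_i(T)\le K\,\ell_i(x)\quad\text{for every }i\in V.$$

The proof is given in subsection 3.2. For $r=1$ the constant cannot be improved. Take a network without edges and let $x_i=1-1/K'$ for all $i$, where $K'>K$. Then $K\ell_i(x)<1$, which forces $T=V$ and $|T|=x(V)K'/(K'-1)$.

For a plan $T$ and an area $i$, define

$$I_i(T):=\big\{C_i\cap(T\cup\{0\})\subseteq\{i\}\big\},\qquad \theta_i(T):=P(I_i(T)).$$

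If $i\notin T$, then $\theta_i(T)=\ell_i(T)$. If $i\in T$, then $\theta_i(T)$ is the outage probability that area $i$ would have if its own reserve were removed.

### 3.1. The Isolation Inequality

The following lemma is a variant of Lemma 2 of Kozma and Nitzan (2024). We include their argument, adapted to our setting.

**Lemma 3.2** *Let $r=1$, let $T$ be a plan, and let $T_+:=\{i\in T:\theta_i(T)>0\}$. Then, for every $s\in V$,*

$$\sum_{i\in T_+}P\big(s\in C_i\mid I_i(T)\big)\le1 .$$

**Proof** Write $I_i=I_i(T)$ and $I=\bigcap_{i\in T_+}I_i$. The configuration in which every edge that can fail does fail has positive probability. It lies in each $I_i$ with $i\in T_+$, so $P(I)>0$.

Fix $i\in T_+$ and put $Y=(T\cup\{0\})\setminus\{i\}$. Consider a set $X\ni i$ disjoint from $Y$. Let $\psi(X)$ be the probability that, in the network with $X$ deleted, no node of $T_+\setminus\{i\}$ is joined to another node of $Y$. If $X$ meets $Y$, put $\psi(X)=1$. Deleting more nodes only destroys paths, so $\psi$ is nondecreasing.

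The event $\{C_i=X\}$ depends only on edges with an end in $X$. On this event, the other clusters are those of the network with $X$ deleted. Hence $P(I\mid C_i=X)=\psi(X)$ whenever $X$ is disjoint from $Y$. Theorem 2.1 with $f=\mathbf 1\{s\in C_i\}$ gives

$$P(\{s\in C_i\}\cap I\mid I_i)\ \ge\ P(s\in C_i\mid I_i)\,P(I\mid I_i).$$

Since $I\subseteq I_i$, this means that $P(s\in C_i\mid I)\ge P(s\in C_i\mid I_i)$. On $I$, the clusters $C_i$ with $i\in T_+$ are pairwise disjoint. The probabilities $P(s\in C_i\mid I)$ therefore sum to at most one. □

The lemma gives a lower bound on the size of any allocation, fractional or not.

**Proposition 3.3 (Isolation Inequality)** *Suppose [B] holds, and let $T$ be a plan with $\theta_i(T)>0$ for all $i\in T$. Then, for every $x\in\mathbb R^n_+$,*

$$|T|-\sum_{i\in T}\frac{\ell_i(x)}{\theta_i(T)}\ \le\ r\,x(V). \tag{8}$$

**Proof** Let $\pi_i(s):=P(s\in C_i\mid I_i(T))$. Let $\pi_i^j(s)$ be the same conditional probability in regime $j$, taken as zero if $I_i(T)$ has probability zero in that regime. The number $\pi_i(s)$ is a convex combination of the $\pi^j_i(s)$, so it is at most their sum. Applying Lemma 3.2 in each regime gives $\sum_{i\in T}\pi_i(s)\le r$.

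On $I_i(T)$ we have $0\notin C_i$. Hence (3) implies

$$\ell_i(x)\ \ge\ \mathbb E\big[\mathbf 1_{I_i(T)}\,(1-x(C_i))\big]=\theta_i(T)\Big(1-\sum_{s\in V}x_s\pi_i(s)\Big).$$

Dividing by $\theta_i(T)$ and summing over $i\in T$ yields

$$|T|-\sum_{i\in T}\frac{\ell_i(x)}{\theta_i(T)}\le\sum_{s\in V}x_s\sum_{i\in T}\pi_i(s)\le r\,x(V).\qquad\square$$

### 3.2. Proof of Theorem 3.1

To use (8), we need a plan in which $\theta_i(T)$ is large at every chosen area and small at every other area. A single potential function delivers both properties.

Let $M(T)$ be the expected number of clusters that contain no node of $T\cup\{0\}$. A reserve at $i$ removes one such cluster exactly when $I_i(T)$ occurs. Therefore

$$M(T\setminus\{i\})-M(T\cup\{i\})=\theta_i(T). \tag{9}$$

For thresholds $b\in\mathbb R^n_+$, define

$$\Phi_b(T):=M(T)+b(T). \tag{10}$$

**Proof of Theorem 3.1** Set $b_i=K\ell_i(x)$. Among the minimizers of $\Phi_b$, let $T$ be one of least cardinality.

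If $i\notin T$, adding $i$ does not decrease $\Phi_b$. By (9), $\ell_i(T)=\theta_i(T)\le K\ell_i(x)$. If $i\in T$, then $\ell_i(T)=0$. This proves the second claim.

If $i\in T$, removing $i$ strictly increases $\Phi_b$, so $\theta_i(T)>K\ell_i(x)\ge0$. Inequality (8) now gives $|T|(1-1/K)\le r\,x(V)$. □

## 4. An Allocation Method with an Inexact Oracle

The proof of Theorem 3.1 uses exact probabilities and a given fractional allocation. This section dispenses with both. An inexact oracle finds an approximate local minimizer of (10). An outer method adjusts the thresholds by multiplicative weights (Arora et al. 2012).

**Algorithm 1** Inexact Oracle

*Inputs:* positive thresholds $b$, tolerance $\eta\in(0,1/8]$.

Step 0: *(Initialization)* Set $T:=V$, $\tau:=\eta\min_ib_i$, and $\sigma:=\tau/(12\,b(V))$.

Step 1: *(Estimation)* Compute estimates $\widehat\Phi$ of $\Phi_b$, with relative error $\sigma$, at $T$ and at the $n$ plans that differ from $T$ in one area.

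Step 2: *(Descent test)* If one of these plans $T'$ satisfies $\widehat\Phi(T')\le\widehat\Phi(T)-\tau/2$, set $T:=T'$ and go to Step 1. Otherwise return $T$.

**Algorithm 2** Threshold Method

*Inputs:* target $\Lambda>0$, tolerance $\epsilon\in(0,1]$.

Step 0: *(Initialization)* Set $\eta:=\epsilon/8$, $N:=\lceil n\eta^{-3}\ln(2n)\rceil$, $t:=1$, and $W_i:=1$ for all $i$.

Step 1: *(Thresholds)* For each $i$, set

$$w_i:=\frac{W_i}{W(V)},\qquad u_i:=\frac\eta n\Big(\Big\lfloor\frac{nw_i}{\eta}\Big\rfloor+1\Big),\qquad b_i:=\frac{\Lambda u_i}{(1+\eta)^2d_i}.$$

Step 2: *(Oracle call)* Obtain $T_t$ from Algorithm 1. If $T_t=\emptyset$, return it.

Step 3: *(Weight update)* Set $g_i^t:=1/(|T_t|u_i)$ for $i\in T_t$, and $g^t_i:=0$ otherwise. Multiply each $W_i$ by $1+\eta^2g_i^t/n$.

Step 4: *(Stopping criterion)* If $t<N$, increase $t$ by one and go to Step 1. Otherwise return a smallest plan among $T_1,\dots,T_N$.

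**Theorem 4.1** *Suppose [A]–[C] hold. Algorithm 2 runs in time polynomial in the input length, $D$, and $1/\epsilon$. It returns a plan $T$ with $\mathbb E[\mathcal Q(T)]\le\Lambda$ and*

$$|T|\left(1-(1+\epsilon)\frac{\mathbb E[\mathcal Q(x)]}{\Lambda}\right)\le r\,x(V)\qquad\text{for every }x\in\mathbb R^n_+ . \tag{11}$$

The proof is in subsection 4.3.

### 4.1. Scenario Generation

The potential (10) counts unsupplied islands anywhere in the network. This is what allows it to be estimated when outages are rare.

**Lemma 4.2** *For a plan $T$ and $\sigma\in(0,1)$, the following can be done in time polynomial in the input length and $1/\sigma$:*

(a) *estimate $P(A_T)$ and $M(T)$ with relative error $\sigma$;*

(b) *if $P(A_T)>0$, draw a scenario whose law is within total variation distance $\sigma$ of $P(\cdot\mid A_T)$.*

**Proof** Merge $T\cup\{0\}$ into one node. Then $A_T$ is the event that the resulting graph is disconnected. Its probability is zero exactly when, in every regime, the edges that cannot fail connect this graph. Applying Theorem 2.2 in each regime estimates $P(A_T)$.

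For (b) we use the self-reduction of Jerrum et al. (1986). We draw the regime first and then the edge states one at a time, conditionally on $A_T$ and on the earlier draws. Fixing an edge state deletes or contracts that edge. The conditional probability of each option is thus proportional to a known number times the disconnection probability of a smaller graph.

Estimate these disconnection probabilities with relative error and failure probability at most $\sigma'/r$. Each of the $|E|+1$ draws then has total variation error $O(\sigma')$, so $\sigma'$ of order $\sigma/(|E|+1)$ suffices. Finally, draw $\xi$ independently.

The number of unsupplied clusters is zero outside $A_T$ and lies between $1$ and $n$ on $A_T$. Its conditional mean can therefore be estimated with small relative error from polynomially many draws in (b), by Hoeffding's inequality. Multiplying by the estimate of $P(A_T)$ gives the estimate of $M(T)$. □

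### 4.2. Correctness of the Oracle

**Lemma 4.3** *Algorithm 1 stops after at most $4b(V)/\tau$ descent steps. Its output satisfies*

$$\theta_i(T)\le(1+\eta)b_i\quad(i\notin T),\qquad\qquad \theta_i(T)\ge(1-\eta)b_i\quad(i\in T). \tag{12}$$

**Proof** Initially $\Phi_b(T)=b(V)$. Suppose that $\Phi_b(T)\le b(V)$ and that $T'$ is accepted. Then $(1-\sigma)\Phi_b(T')\le(1+\sigma)\Phi_b(T)-\tau/2$, so

$$\Phi_b(T')\le(1+3\sigma)\Phi_b(T)-\tau/2\le\Phi_b(T)-\tau/4 .$$

The bound $\Phi_b(T)\le b(V)$ is therefore maintained. Since $\Phi_b\ge0$, the bound on the number of steps follows.

At termination, every neighboring plan $T'$ satisfies $(1+\sigma)\Phi_b(T')>(1-\sigma)\Phi_b(T)-\tau/2$. Hence

$$\Phi_b(T')\ge(1-2\sigma)\Phi_b(T)-\tau/2\ge\Phi_b(T)-\tau .$$

By (9), $\Phi_b(T')-\Phi_b(T)$ equals $b_i-\theta_i(T)$ when $i$ is added and $\theta_i(T)-b_i$ when $i$ is removed. Since $\tau\le\eta b_i$, we obtain (12). □

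### 4.3. Proof of Theorem 4.1

**Proof of Theorem 4.1** In every iteration,

$$u_i\ge\max\{w_i,\eta/n\},\qquad u(V)\le1+\eta . \tag{13}$$

Thus $b(V)/\min_ib_i\le2nD/\eta$. By Lemmas 4.2 and 4.3, each oracle call takes polynomial time. Each $u_i$ is an integer multiple of $\eta/n$, so the weights keep polynomial encoding length.

**Part 1:** *Outage cost.* By (3), (12), and (13), every plan returned by the oracle satisfies

$$\mathbb E[\mathcal Q(T_t)]=\sum_{i\notin T_t}d_i\theta_i(T_t)\le(1+\eta)\sum_{i\in V}d_ib_i\le\Lambda .$$

**Part 2:** *Size.* Inequality (11) is trivial for the empty plan, so suppose that all $N$ iterations are performed.

By (13), $\sum_iw_ig^t_i\le1$. The total weight therefore grows by a factor of at most $1+\eta^2/n$ per iteration. Also $\eta^2g^t_i/n\le\eta$, and $\ln(1+z)\ge(1-\eta)z$ for $z\in[0,\eta]$. Comparing the final value of $W_i$ with the final total weight gives

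$$(1-\eta)\frac{\eta^2}{n}\sum_{t=1}^Ng_i^t\le\ln n+\frac{N\eta^2}{n}.$$

By the choice of $N$, the average of $g_i^t$ over $t$ is at most $(1+\eta)/(1-\eta)$ for every $i$.

Fix $x\in\mathbb R^n_+$. Multiplying by $d_i\ell_i(x)$ and summing over $i$, we find an iteration $t$ with

$$\sum_{i\in V}d_i\ell_i(x)\,g_i^t\le\frac{1+\eta}{1-\eta}\,\mathbb E[\mathcal Q(x)].$$

For this iteration, (12) gives

$$\sum_{i\in T_t}\frac{\ell_i(x)}{\theta_i(T_t)}\le\frac{(1+\eta)^2\,|T_t|}{(1-\eta)\Lambda}\sum_{i\in V}d_i\ell_i(x)\,g^t_i\le|T_t|\,\frac{(1+\eta)^3}{(1-\eta)^2}\,\frac{\mathbb E[\mathcal Q(x)]}{\Lambda}.$$

For $\eta\le1/8$ we have $(1+\eta)^3/(1-\eta)^2\le1+8\eta=1+\epsilon$. Proposition 3.3 now yields (11) for $T_t$.

If the bracket in (11) is positive, the inequality also holds for the returned plan, which is no larger than $T_t$. Otherwise it is trivial. □

## 5. Risk-Averse Resource Allocation

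### 5.1. Meeting a Risk Target

A bound on the expected outage cost controls $\rho$ only up to the factor $\zeta$. To reduce this loss to $\log\zeta$, we use Algorithm 2 as a first phase. We then solve the risk-averse convex relaxation on the scenarios in which the first-phase plan fails, and round its solution at random. Random rounding alone would have to reduce the expected outage cost from its value without reserves. After the first phase, a reduction by a factor $O(\zeta/\epsilon)$ is enough.

**Algorithm 3** Risk-Averse Allocation

*Inputs:* risk target $R>0$, parameter $\zeta\in[1,\kappa]$, tolerance $\epsilon\in(0,1]$.

Step 0: *(Initialization)* Set $\eta:=\epsilon/8$, $L:=\zeta R/\kappa$, $\sigma:=\eta/(24D\zeta)$, and $a:=\lceil\eta^{-1}\ln(16\zeta/\eta)\rceil$.

Step 1: *(First phase)* Obtain $T$ from Algorithm 2 with target $4L$ and tolerance $1$. If $P(A_T)=0$, return $T$.

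Step 2: *(Scenario set)* Use Lemma 4.2 with accuracy $\sigma$ to compute an estimate $\widehat U\le1$ of $P(A_T)$ and to draw $J$ independent scenarios, where $J$ is specified in the proof below. Give each scenario probability $\widehat U/J$, and give probability $1-\widehat U$ to a scenario without loss. Let $\widehat F(x)$ be the value of $\rho(\mathcal Q(T+x))$ under this distribution.

Step 3: *(Relaxation)* For $m=0,1,\dots,n$, minimize $\widehat F$ over $\{x\in[0,1]^n:x(V)\le m\}$ to within $\eta R$. Keep the least $m$ whose computed solution $x$ satisfies $\widehat F(x)\le(1+2\eta)R$.

Step 4: *(Rounding)* Form $S'$ by including each area $i$ independently with probability $\min\{1,ax_i\}$. If $|S'|\le2am$ and $\widehat F(S')\le(1+7\eta)R$, return $S:=T\cup S'$. Otherwise repeat this step.

**Theorem 5.1** *Suppose [A]–[C] hold and $\rho$ is $\kappa$-bounded. Algorithm 3 runs in time polynomial in the input length, $D$, $\zeta$, and $1/\epsilon$. It returns a plan $S$ with $\rho(\mathcal Q(S))\le(1+\epsilon)R$. Moreover, every plan $S^*$ with $\rho(\mathcal Q(S^*))\le R$ and $\zeta(S^*)\le\zeta$ satisfies*

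$$|S|\le(2r+2a)\,|S^*|=O\Big(r+\frac1\epsilon\log\frac{2\zeta}{\epsilon}\Big)\,|S^*| .$$

**Proof** A plan $S^*$ as in the statement has $\mathbb E[\mathcal Q(S^*)]\le L$. Theorem 4.1 gives

$$\mathbb E[\mathcal Q(T)]\le4L,\qquad |T|\le2r|S^*| . \tag{14}$$

The first bound holds whether or not such a plan exists. If the algorithm stops in Step 1, we are done. Otherwise, let $U:=P(A_T)$ and $F(x):=\rho(\mathcal Q(T+x))$.

**Part 1:** *Accuracy of the scenario set.* The loss $\mathcal Q(T+x)$ vanishes outside $A_T$ and lies in $[0,\Delta]$. Consider a grid of $[0,1]^n$ with mesh at most $\sigma/n$, and take $J$ of order $\sigma^{-2}(n\log(2n/\sigma)+\log(1/\delta))$.

We apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) and a union bound over the grid. At every grid point, the empirical distribution function of the $J$ sampled losses is within $\sigma$ of the distribution function under the sampler. It is therefore within $2\sigma$ of the conditional distribution function given $A_T$. Since $|\widehat U-U|\le\sigma U$, inequality (6) gives $|F-\widehat F|\le3\kappa\sigma\Delta U$ on the grid.

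Moving $x$ to a nearest grid point changes the loss by at most $\sigma\Delta$ on $A_T$, and not at all elsewhere. It thus changes $F$ by at most $\kappa\sigma\Delta U$, and $\widehat F$ by at most $2\kappa\sigma\Delta U$.

Finally, $d_{\min}U\le\mathbb E[\mathcal Q(T)]\le4L$, so $\Delta U\le4DL$. Therefore, for all $x\in[0,1]^n$,

$$|F(x)-\widehat F(x)|\le6\kappa\sigma\Delta U\le24\sigma D\zeta R=\eta R. \tag{15}$$

**Part 2:** *The relaxation.* The function $\widehat F$ is convex and Lipschitz, and it can be evaluated in polynomial time. Step 3 can therefore be carried out by the ellipsoid method (Grötschel et al. 1988).

The value $m=n$ always qualifies, because the loss vanishes when every area has a reserve. By monotonicity and (15), $\widehat F(S^*)\le(1+\eta)R$, so $m\le|S^*|$. The selected solution has $F(x)\le(1+3\eta)R$.

**Part 3:** *Rounding.* Let $Z$ be the total outage cost of those clusters $C$ that contain no node of $T\cup S'\cup\{0\}$ and have $x(C)\ge\eta$. Every other unserved cluster has $1-x(C)>1-\eta$. Hence, in every scenario,

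$$\mathcal Q(T\cup S')\le\frac{\mathcal Q(T+x)}{1-\eta}+Z. \tag{16}$$

A fixed set $C$ with $x(C)\ge\eta$ is missed by $S'$ with probability at most $e^{-a\eta}\le\eta/(16\zeta)$. By (14), the mean of $\kappa\mathbb E[Z]$ over the choice of $S'$ is at most $4\kappa L\eta/(16\zeta)=\eta R/4$.

By Markov's inequality, $\rho(Z)\le\kappa\mathbb E[Z]\le\eta R$ with probability at least $3/4$, and $|S'|\le2am$ with probability at least $1/2$. Both hold with probability at least $1/4$. In that case (16), coherence, and (15) give

$$\widehat F(S')\le\frac{1+3\eta}{1-\eta}R+2\eta R\le(1+7\eta)R .$$

Step 4 therefore succeeds within $O(\log(1/\delta))$ attempts. By (15), the returned plan has risk at most $(1+8\eta)R=(1+\epsilon)R$. Its size is at most $|T|+2am\le(2r+2a)|S^*|$. □

### 5.2. Installation Cost plus Risk

**Theorem 5.2** *Suppose [A]–[C] hold and $\rho$ is $\kappa$-bounded. Let $S^*$ be optimal for problem (1), and put $\zeta^*:=\zeta(S^*)\le\kappa$.*

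(a) *For $\epsilon\in(0,1]$, a plan $S$ with $\varphi(S)\le(1+\epsilon)(r+\zeta^*)\,\varphi(S^*)$ can be computed in time polynomial in the input length, $D$, $1/\epsilon$, and $\log\kappa$.*

(b) *Given $\zeta\in[\zeta^*,\kappa]$, a plan $S$ with $\varphi(S)=O(r+\log(2\zeta))\,\varphi(S^*)$ can be computed in time polynomial in the input length, $D$, and $\zeta$.*

**Proof** If $P(A_\emptyset)=0$, return the empty plan. Otherwise every plan costs at least $\varphi_0:=\min\{c,L_0\}$. Write $k=|S^*|$ and $\rho^*=\rho(\mathcal Q(S^*))$.

(a) Let $\gamma=\epsilon/7$, so that $(1+\gamma)^3\le1+\epsilon$. Run Algorithm 2 with tolerance $\gamma$ for each $\Lambda$ in a geometric grid of ratio $1+\gamma$ that covers the interval from $\gamma\varphi_0/\kappa$ to $4(1+r)d(V)$. The grid has polynomial size. Each output $T$ satisfies $\varphi(T)\le c|T|+\kappa\Lambda$. Return the output that minimizes this upper bound.

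Let $L=\max\{\mathbb E[\mathcal Q(S^*)],\gamma\varphi_0/\kappa\}$ and $K=1+r/\zeta^*$. Some grid point lies between $(1+\gamma)KL$ and $(1+\gamma)^2KL$. For this point, (11) with $x=S^*$ gives

$$|T|\le\frac{rk}{1-1/K}=(r+\zeta^*)k .$$

Since $\kappa L\le\zeta^*\rho^*+\gamma\varphi_0$, we also have

$$\kappa\Lambda\le(1+\gamma)^2(r+\zeta^*)(\rho^*+\gamma\varphi_0).$$

Adding these bounds and using $\varphi_0\le\varphi(S^*)$ yields $c|T|+\kappa\Lambda\le(1+\gamma)^3(r+\zeta^*)\varphi(S^*)$.

(b) Run Algorithm 3 with tolerance $1$ for each $R=2^j\varphi_0\le2\Delta$, $j\ge0$. Return the output that minimizes the upper bound $c|S|+2R$ on its cost.

One of these values of $R$ lies between $\max\{\rho^*,\varphi_0\}$ and twice that number. For this value, Theorem 5.1 gives

$$c|S|+2R\le O(r+\log(2\zeta))\,ck+4\varphi(S^*).\qquad\square$$

For independent failures, part (a) gives the ratio $2+\epsilon$ for the expectation and $2+\alpha+\epsilon\le3+\epsilon$ for the mean-upper semideviation, after rescaling $\epsilon$. Part (b) with $\zeta=1/\alpha$ gives the ratio $O(1+\log(1/\alpha))$ for $\mathrm{CVaR}_\alpha$. If $P(A_{S^*})=O(\alpha)$, then (7) and part (a) give a constant ratio, even when $\alpha$ is exponentially small.

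### 5.3. Budget Constraints

Theorem 5.1 already compares the computed plan with plans of a given size. For the expectation, the excess over the budget can be made arbitrarily small.

**Corollary 5.3** *Suppose [A]–[C] hold with $r=1$. Let $B\ge1$ be an integer and $L^*:=\min\{\mathbb E[\mathcal Q(S)]:|S|\le B\}$. The following can be computed in time polynomial in the input length, $D$, and $1/\epsilon$, for $\epsilon\in(0,1]$:*

(a) *for any rational $K>1$, a plan $T$ with $|T|\le KB/(K-1)$ and $\mathbb E[\mathcal Q(T)]\le(1+\epsilon)KL^*$;*

(b) *a plan $T$ with $|T|\le B$ and $\mathbb E[\mathcal Q(T)]\le(1+\epsilon)(B+2)L^*$;*

(c) *given a rational $q\in(0,1)$ with $L^*\le q^2d(V)$, a random plan of at most $B$ reserves whose expected outage cost, averaged over the final random choice, is at most $(2+\epsilon)\,q\,d(V)$.*

**Proof** (a) Let $\gamma=\epsilon/3$. Run Algorithm 2 with tolerance $\gamma$ on a geometric grid of ratio $1+\gamma$ that starts at $L_0/2$ and reaches $4Kd(V)$. Among the outputs that satisfy the size bound, return the one with the smallest $\Lambda$.

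By (11), every $\Lambda\ge(1+\gamma)KL^*$ produces such an output. If $L^*>0$, then $L^*\ge L_0$, and the selected $\Lambda$ is at most $(1+\gamma)^2KL^*\le(1+\epsilon)KL^*$. If $L^*=0$, then $\Lambda=L_0/2$ is selected, which forces $\mathbb E[\mathcal Q(T)]=0$.

(b) Take $K=B+2$ in (a). Then $KB/(K-1)<B+1$.

(c) Take $K=1/q$ in (a). Then $|T|\le B/(1-q)$ and $\mathbb E[\mathcal Q(T)]\le(1+\epsilon)q\,d(V)$. If $|T|>B$, keep a uniformly random subset of $B$ reserves. In each scenario, an area served by $T$ remains served with probability at least $1-q$. This adds at most $q\,d(V)$ to the expected outage cost. □

Part (c) shows that, under the exact budget, the approximation ratio for the served demand tends to one as the best plan approaches full service. No such statement holds for directed networks unless NP $\subseteq$ BPP, since they encode maximum coverage.

## 6. Limits of Approximation

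The next result shows that the constant ratio cannot be replaced by an approximation scheme, and that the dependence on the number of regimes cannot be removed. Part (a) is analogous to the APX-hardness of undirected influence maximization (Schoenebeck and Tao 2020).

**Proposition 6.1** *Consider problem (1) under [A]–[C], with $\rho=\mathbb E$ and equal deterministic outage costs, so that $D=n$.*

(a) *For $r=1$, there is $\gamma>0$ such that approximation within $1+\gamma$ is NP-hard.*

(b) *If $r$ is part of the input, approximation within $(1-\gamma)\ln r$ is NP-hard for every $\gamma>0$.*

**Proof** (a) There is $\gamma_0>0$ such that it is NP-hard to find a cut within $\gamma_0n$ edges of the maximum in a cubic graph on $n$ nodes (Alimonti and Kann 2000). Use such a graph as the network, with no generators and with $c=d_i=1$. Let each line work with probability $q=\gamma_0/13$. Then

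$$\varphi(S)=n-\sum_{i\notin S}P(i\text{ is served}).$$

Suppose $i\notin S$ has $j$ neighbors in $S$. By Bonferroni's inequality, it is served with probability at least $jq-3q^2$. If it is served, then either a line from $i$ to $S$ works, or one of the six paths of length two from $i$ works. The probability is thus at most $jq+6q^2$. Hence

$$\big|\varphi(S)-n+q\,\mathrm{cut}(S)\big|\le6q^2n,$$

where $\mathrm{cut}(S)$ is the number of lines leaving $S$. The optimal value is at most $n$. A $(1+q^2)$-approximate plan therefore defines a cut within $13qn=\gamma_0n$ edges of the maximum.

(b) Take a set cover instance with elements $1,\dots,r$ and $n$ sets. The areas are the sets, and $V_j\ne\emptyset$ is the collection of sets that contain element $j$. The network is the complete graph on $V\cup\{0\}$. In regime $j$, which has probability $1/r$, exactly the edges between $V_j$ and the remaining nodes fail.

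Let $c=1$ and $d_i=r(n+1)$. A plan that is a cover costs its cardinality. Any other plan costs more than $n$, so it can be replaced by the cover $V$ at a lower cost. An approximation for (1) thus gives the same ratio for set cover, which is NP-hard to approximate within $(1-\gamma)\ln r$ (Dinur and Steurer 2014). □

In the instances of part (b), it is NP-hard to decide whether $B$ reserves can prevent every outage. Under an exact budget and arbitrary dependence, no finite ratio is therefore possible unless P $=$ NP. This contrasts with Corollary 5.3(b).

## 7. Conclusion

This paper considers the integer allocation of identical reserves in undirected networks with ample capacities. Under independent failures, installation cost plus expected outage cost can be approximated within $2+\epsilon$ on every such network. The running time is polynomial in the input length and the cost ratio $D$, regardless of how rare the disruptions are. A bounded coherent risk measure costs at most a logarithmic factor in its bound, and $r$ failure regimes cost at most a factor linear in $r$. These results rest on an isolation inequality and on a potential function that counts unsupplied islands.

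Several questions remain open. The first is whether a constant ratio is possible under an exact budget. The second is whether the logarithmic factor for CVaR is necessary, and where the true dependence on $r$ lies between $\log r$ and $r$. Reserves of finite capacity and site-dependent installation costs are also outside our analysis. The methods have not been tested numerically, and their practical performance is a further subject for study.

## References

Alimonti, P., V. Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* **237** 123–134.

Andreev, K., C. Garrod, D. Golovin, B. Maggs, A. Meyerson. 2009. Simultaneous source location. *ACM Transactions on Algorithms* **6**(1).

Arata, K., S. Iwata, K. Makino, S. Fujishige. 2002. Locating sources to meet flow demands in undirected networks. *Journal of Algorithms* **42** 54–68.

Arora, S., E. Hazan, S. Kale. 2012. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing* **8** 121–164.

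Artzner, P., F. Delbaen, J.-M. Eber, D. Heath. 1999. Coherent measures of risk. *Mathematical Finance* **9**(3) 203–228.

Dinur, I., D. Steurer. 2014. Analytical approach to parallel repetition. *Proceedings of STOC*. 624–633.

Goyal, A., F. Bonchi, L. V. S. Lakshmanan, S. Venkatasubramanian. 2010. Approximation analysis of influence spread in social networks. arXiv:1008.2005.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Hassin, R., R. Ravi, F. S. Salman. 2017. Multiple facility location on a network with linear reliability order of edges. *Journal of Combinatorial Optimization* **34**.

Hassin, R., R. Ravi, F. S. Salman, D. Segev. 2020. The approximability of multiple facility location on directed networks with random arc failures. *Algorithmica* **82**.

Jerrum, M. R., L. G. Valiant, V. V. Vazirani. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* **43** 169–188.

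Karger, D. R. 1999. A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM Journal on Computing* **29**(2) 492–514.

Kempe, D., J. Kleinberg, É. Tardos. 2003. Maximizing the spread of influence through a social network. *Proceedings of KDD*. 137–146.

Khanna, S., B. Lucier. 2014. Influence maximization in undirected networks. *Proceedings of SODA*. 1482–1496.

Kozma, G., S. Nitzan. 2024. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397.

Lin, J.-H., J. S. Vitter. 1992. $\epsilon$-approximations with minimum packing constraint violation. *Proceedings of STOC*. 771–782.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18**(3) 1269–1283.

Moazeni, S., R. A. Collado. 2021. Resource allocation for contingency planning: An inexact proximal bundle method for stochastic optimization. Manuscript, Stevens Institute of Technology.

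Nel, L. D., C. J. Colbourn. 1990. Locating a broadcast facility in an unreliable network. *INFOR* **28** 363–379.

Schoenebeck, G., B. Tao. 2020. Influence maximization on undirected graphs: Toward closing the $(1-1/e)$ gap. *ACM Transactions on Economics and Computation* **8**(4).

Shmoys, D. B., C. Swamy. 2006. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM* **53**(6) 978–1012.

van den Berg, J., O. Häggström, J. Kahn. 2006. Some conditional correlation inequalities for percolation and related processes. *Random Structures & Algorithms* **29**(4) 417–435.
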